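# A Short Proof of the Guarantees for the MUSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang, Blanchet and Glynn showed that their Multilevel Unbiased Stopping Estimator (MUSE) is unbiased for the utility of an optimal stopping problem with horizon $T$, and that its variance and expected cost are $O(10^{T^2})$. We give a short elementary proof for the same estimator, parameters and assumptions. One pathwise inequality bounds a moment of the estimator by its expected cost, so the variance bound follows from the cost bound. The constants are explicit, and both bounds come out as $10^{T^2/2+O(T)}$.

## 1. Introduction

This paper concerns unbiased Monte Carlo estimation for optimal stopping. The difficulty is already visible with two stages, where the utility is

$$\mathbb E\big[\max\{f(X_1),\,\mathbb E[f(X_2)\mid X_1]\}\big].$$

Since the maximum is convex, replacing the inner expectation by a sample average creates an upward bias. The high estimator of Broadie and Glasserman [4] has this bias at every stage. Randomized multilevel Monte Carlo [2, 12, 14], which builds on [7], removes such a bias by drawing the inner sample size $2^N$ at random. One must then choose the law of $N$ so that the variance and the expected cost are both finite.

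For a process $(X_1,\dots,X_T)$ with natural filtration $(\mathcal F_k)$ and integrable rewards $f(X_k)$, the utility is $U_T=\sup_\tau\mathbb E[f(X_\tau)]$, where $\tau$ ranges over stopping times with values in $\{1,\dots,T\}$. The classical dynamic programming principle [13, Chapter I] states that $U_T=V_0$, where $\mathcal F_0$ is trivial and

$$V_{T-1}=\mathbb E[f(X_T)\mid\mathcal F_{T-1}],\qquad V_{k-1}=\mathbb E[\max\{f(X_k),V_k\}\mid\mathcal F_{k-1}]\quad(1\le k<T).\tag{1}$$

The MUSE of Zhou, Wang, Blanchet and Glynn [18] applies the randomized construction to each step of (1). Their main result, [18, Theorem 2], says that it has mean $U_T$ and that its variance and expected cost are $O(10^{T^2})$.

We reprove that theorem from one observation. At each stage, a moment of order greater than two of the output is, given $N$, at most a constant times the sample size $2^N$. This comes from a pathwise inequality, (5) below, which is checked in two cases. Averaging over $N$ then bounds the moment by the cost.

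The proof in [18] has the same pattern as that of Giles and Goda [8]. It introduces three exceptional events, estimates their probabilities, and combines them with a higher moment through Hölder's inequality. It uses the Marcinkiewicz–Zygmund inequality four times in the two-stage case, needs a separate summability estimate for unbiasedness, and repeats the analysis inside the induction.

The shortest alternative we know starts from Haji-Ali and Spence [10, Lemma 2.1 and Proposition 2.3]; see also [3, 9]. For a single nesting, they combine a general lemma on antithetic differences with the Burkholder–Davis–Gundy inequality, and obtain a faster decay of the level differences than we need. To reach the theorem from there, one must still sum the weighted moments over the levels, track the constants as the moment exponents approach two, and carry out the induction. Our proof needs neither that general lemma nor a martingale inequality, and the only series it evaluates is the geometric series for the cost. Its one auxiliary result follows from the mean value theorem.

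Later work on repeated nesting addresses different statements. Syed and Wang [17] obtain finite variance for smooth integrands. For Lipschitz integrands such as the maximum, their results and the classical results of Sun, Wang and Blanchet [16] control moments of order below two, while Şen, Hu and Kuhn [15] truncate the levels and accept a bias.

Several of our ingredients are borrowed. The vanishing of the antithetic difference away from the kink is used in [5, 8, 10, 18]. Splitting at a threshold under a small-ball condition appears in [8, 9], and in the comparison inequalities of Audibert and Tsybakov [1]. Stating the two-stage result for an arbitrary unbiased input follows [17]. The decreasing sequence of moment exponents comes from [18], where it is built into the parameters. Our contribution is the pathwise comparison with the cost and the short proof that results.

Section 1.1 lists the assumptions. Section 2 describes the estimator and states the theorems, and Section 3 concludes. The complete proofs are in Appendices A and B.

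### 1.1 Notations and assumptions

The process takes values in a separable Banach space and need not be Markov. Our $V_k$ is written $U_{T-k}(X_1,\dots,X_k)$ in [18]. We write $N\sim\mathrm{Geo}(r)$ if $\mathbb P(N=n)=r(1-r)^n$ for $n\ge0$. A random draw, an evaluation of $f$ and an arithmetic operation each cost one unit. The assumptions are those of [18].

**Assumption 1 (Simulation).** For $0\le k<T$, independent samples can be drawn from the law of $X_{k+1}$ given any history $(x_1,\dots,x_k)$.

**Assumption 2 (Moments).** For some $\delta>0$, every $\mathbb E\|X_k\|^{2+\delta}$ is finite.

**Assumption 3 (Growth).** For some $L>0$ and all $x$, we have $|f(x)|\le L(1+\|x\|)$.

**Assumption 4 (Regularity).** For some $C>0$, we have $\mathbb P(|V_k-f(X_k)|<\varepsilon)\le C\varepsilon$ whenever $\varepsilon>0$ and $1\le k<T$.

Assumption 2 persists when $\delta$ is decreased, and we take $\delta<1/4$. By (2) below, this is exactly the requirement in [18, Theorem 2] that the geometric parameters lie in $(1/2,1)$. Assumptions 2 and 3 serve only to ensure that

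$$M:=\max\Big\{1,\ C,\ \max_{1\le k\le T}\mathbb E|f(X_k)|^{2+\delta}\Big\}<\infty.$$

In statements about growth in $T$, the numbers $\delta$ and $M$ are held fixed.

## 2. The MUSE and Its Guarantees

We first treat two stages, in a form that can be iterated, and then a general horizon.

### 2.1 Two-stage problems

Let $H$ be a random history and let $F$ be a real measurable function of $H$. Given $H$, let $Z,Z_1,Z_2,\dots$ be i.i.d. real random variables. Put

$$V=\mathbb E[Z\mid H],\qquad g(x)=\max\{F,x\}.$$

The two-stage stopping problem is the case $H=X_1$, $F=f(X_1)$, $Z=f(X_2)$.

For $n\ge1$, let $A_n$ and $B_n$ be the averages of the odd-indexed and even-indexed terms among $Z_1,\dots,Z_{2^n}$. Define

$$\Delta_0=g(Z_1),\qquad \Delta_n=g\Big(\frac{A_n+B_n}2\Big)-\frac{g(A_n)+g(B_n)}2 .$$

> **Algorithm 1 (Two-stage MUSE [18]).**
>
> **Input:** a history $H$ and a parameter $r\in(1/2,1)$.
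>
> 1. Draw $N\sim\mathrm{Geo}(r)$, independent of $(H,Z_1,Z_2,\dots)$.
> 2. Generate $Z_1,\dots,Z_{2^N}$.
> 3. **Return** $Y=\Delta_N/\big(r(1-r)^N\big)$.

The parameters prescribed in [18] have the form

$$r(d)=1-2^{-a(d)},\qquad a(d)=\frac{2+9d/(80+40d)}{2+d/10}.$$

We use only two facts about this formula, both valid for $d>0$:

$$\Big(2+\frac d{10}\Big)a(d)\le2+\frac d8,\qquad a(d)-1=\frac{d(1-4d)}{4(2+d)(20+d)}.\tag{2}$$

**Theorem 1.** *Let $0<d<1/4$, $p=2+d$ and $q=2+d/10$. Suppose that a constant $K\ge1$ satisfies*

$$\mathbb E|F|^p\le K,\qquad \mathbb E|Z|^p\le K,\qquad \mathbb P(|V-F|<\varepsilon)\le K\varepsilon\quad\text{for all }\varepsilon>0.$$

*Then Algorithm 1 with $r=r(d)$ satisfies:*

1. $\mathbb E[Y\mid H]=\max\{F,V\}$.
2. $\mathbb E[2^N]\le 400/\big(d(1-4d)\big)$.
3. $\mathbb E|Y|^q\le500\,K\,\mathbb E[2^N]$.

The proof is in Appendix B. The moment bound printed in [18, Theorem 1(3)] does not involve the first-stage reward, but some dependence on it is necessary. Indeed, if $F\equiv x>1$ and $Z\equiv0$, then $Y=x\mathbf 1\{N=0\}/r$.

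### 2.2 General optimal stopping problems

For a longer horizon, the samples $Z_i$ are produced by recursive calls.

> **Algorithm 2 (Multi-stage MUSE [18]).**
>
> **Input:** a history $(x_1,\dots,x_{k-1})$ with $1\le k\le T$, and parameters $r_1,\dots,r_{T-1}$.
>
> 1. Draw $x_k$ from the law of $X_k$ given the history.
> 2. If $k=T$, **return** $f(x_T)$.
> 3. Otherwise, **return** the output of Algorithm 1 with $H=(x_1,\dots,x_k)$, $F=f(x_k)$ and $r=r_k$. Here the $Z_i$ are the outputs of independent calls to Algorithm 2 with history $H$.

Exactly as in [18], set $\delta_k=\delta\cdot10^{k+1-T}$ and $r_k=r(\delta_k)$. Let $c_k=\mathbb E[2^{N}]$ for $N\sim\mathrm{Geo}(r_k)$, and let $\Lambda=c_1\cdots c_{T-1}$. The next result contains [18, Theorem 2].

**Theorem 2.** *Under Assumptions 1–4, let $Y$ be the output of Algorithm 2 with these parameters and the empty history. Then:*

1. $\mathbb E[Y]=U_T$.
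2. *The expected computational cost is at most an absolute constant times $T\Lambda$.*
3. $\operatorname{Var}(Y)\le500^{T-1}M\Lambda$.

*Moreover,*

$$\Lambda\le\Big(\frac{400}{\delta(1-4\delta)}\Big)^{T-1}10^{(T-1)(T-2)/2}.\tag{3}$$

*The expected cost and the variance are therefore at most $10^{T^2/2+O(T)}$, and in particular are $O(10^{T^2})$.*

The proof, in Appendix B, applies Theorem 1 once per stage. Since $\delta_{k-1}=\delta_k/10$, the moment that one stage delivers is the moment that the preceding stage requires. The usual accuracy guarantee [18, Corollary 1] follows.

**Corollary 1.** *In the setting of Theorem 2, for fixed $T$ and $0<\varepsilon\le1$, the utility can be estimated without bias, with mean squared error at most $\varepsilon^2$ and expected cost $O(\varepsilon^{-2})$.*

*Proof.* Average $\lceil500^{T-1}M\Lambda/\varepsilon^2\rceil$ independent copies of $Y$. ∎

## 3. Conclusion and Future Work

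The variance of the MUSE is bounded by $500^{T-1}M$ times $\Lambda$, the expected number of complete paths it simulates. The proof applies unchanged to rewards that depend on time or on the whole history.

For the parameters of [18], the exponent $T^2/2$ in the cost is sharp. Indeed, (2) and the formula for $\mathbb E[2^N]$ in Appendix B give $c_k\ge1/\big(2(a(\delta_k)-1)\big)\ge80/\delta_k$. We have not investigated how far other parameters can improve the dependence on the horizon.

## Appendix A. Auxiliary Results

The following special case of the Marcinkiewicz–Zygmund inequality [11] is classical, and so are elementary proofs of it (compare [6]). We include a standard leave-one-out argument.

**Lemma 1.** *Let $p=2+d$ with $0<d\le1$. If $\xi_1,\dots,\xi_m$ are i.i.d. with mean zero and finite $p$-th moment, then*

$$\mathbb E\Big|\frac1m\sum_{i=1}^m\xi_i\Big|^p\le4\,m^{-p/2}\,\mathbb E|\xi_1|^p.$$

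*Proof.* Put $S=\sum_i\xi_i$, $R=S-\xi_1$ and $\varphi(x)=x|x|^d$. For $x$ between $R$ and $S$, we have $\varphi'(x)=(1+d)|x|^d\le2(|R|^d+|\xi_1|^d)$. Independence gives $\mathbb E[\xi_1\varphi(R)]=0$. By symmetry and the mean value theorem,

$$\mathbb E|S|^p=\mathbb E[S\varphi(S)]=m\,\mathbb E\big[\xi_1(\varphi(S)-\varphi(R))\big]\le2m\big(\mathbb E\xi_1^2\;\mathbb E|R|^d+\mathbb E|\xi_1|^p\big).$$

Jensen's inequality gives $\mathbb E|R|^d\le(m\,\mathbb E\xi_1^2)^{d/2}$ and $(\mathbb E\xi_1^2)^{p/2}\le\mathbb E|\xi_1|^p$. Hence $\mathbb E|S|^p\le4m^{p/2}\,\mathbb E|\xi_1|^p$. ∎

## Appendix B. Proofs of Main Theorems

**Proof of Theorem 1.** Write $a=a(d)$.

*Cost.* By (2), $d(1-4d)/200\le a-1\le1$. Since $1-2^{-x}\ge x/2$ on $[0,1]$,

$$\mathbb E[2^N]=\frac{r}{1-2^{-(a-1)}}\le\frac2{a-1}\le\frac{400}{d(1-4d)}.$$

*Moment.* Fix $n\ge0$ and put $m=2^n$. It suffices to prove

$$m^{1+d/8}\,\mathbb E|\Delta_n|^q\le100K.\tag{4}$$

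Indeed, $r^{-q}\le2^q\le5$, and $aq\le2+d/8$ by (2). So (4) gives

$$\mathbb E\big[|Y|^q\mid N=n\big]=r^{-q}m^{aq}\,\mathbb E|\Delta_n|^q\le500K\cdot2^n,$$

and part 3 follows by averaging over $N$.

For $n=0$, (4) holds because $|\Delta_0|^q\le1+|F|^p+|Z_1|^p$. For $n\ge1$, put $W=\max\{|A_n-V|,|B_n-V|\}$ and $\varepsilon=m^{-3/8}\le1$. We claim that, for every outcome,

$$m^{1+d/8}|\Delta_n|^q\ \le\ \varepsilon^{-1}\mathbf 1\{|V-F|<\varepsilon\}+m^{p/2}W^p.\tag{5}$$

If $|V-F|\ge W$, then $g$ is affine on $[V-W,V+W]$ and $\Delta_n=0$. So assume $|V-F|<W$. Since $g$ is 1-Lipschitz, $|\Delta_n|\le|A_n-B_n|/2\le W$. There are two cases.

- If $W<\varepsilon$, the indicator equals one, and the left side of (5) is at most $m^{9/8}\varepsilon^2=\varepsilon^{-1}$.
- If $W\ge\varepsilon$, then $W^q\le\varepsilon^{-d}W^p=m^{3d/8}W^p$, and the left side of (5) is at most $m^{p/2}W^p$.

Now take expectations in (5). The first term on the right contributes at most $K$. For the second, apply Lemma 1, conditionally on $H$, to $A_n-V$ and $B_n-V$. Each is an average of $m/2$ centered terms, and $\mathbb E|Z-V|^p\le2^pK$. As $p<9/4$, this gives

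$$m^{p/2}\,\mathbb E[W^p]\le2\cdot4\cdot2^{p/2}\cdot2^pK\le99K,$$

which proves (4).

*Unbiasedness.* Let $\bar Z_n$ be the average of $Z_1,\dots,Z_{2^n}$. Given $H$, both $A_j$ and $B_j$ have the law of $\bar Z_{j-1}$. The conditional means therefore telescope:

$$\mathbb E[Y\mathbf 1\{N\le n\}\mid H]=\sum_{j=0}^n\mathbb E[\Delta_j\mid H]=\mathbb E[g(\bar Z_n)\mid H].$$

Let $n\to\infty$. The left side tends to $\mathbb E[Y\mid H]$ in $L^1$, because $Y$ is integrable by parts 2 and 3. The right side tends to $g(V)$ in $L^1$, because $\mathbb E|g(\bar Z_n)-g(V)|^2\le\mathbb E|\bar Z_n-V|^2\le2^{-n}\mathbb E[Z^2]$. ∎

**Proof of Theorem 2.** Let $Y_k$ be the output of Algorithm 2 on the random history $(X_1,\dots,X_k)$, and put $M_k=M\prod_{j=k+1}^{T-1}(500c_j)\ge M$. We show by backward induction that

$$\mathbb E[Y_k\mid\mathcal F_k]=V_k,\qquad\mathbb E|Y_k|^{2+\delta_k}\le M_k\qquad(0\le k<T).\tag{6}$$

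This holds for $Y_{T-1}=f(X_T)$. Suppose it holds for some $k\ge1$. The call that produces $Y_{k-1}$ draws $X_k$ and then runs Algorithm 1 with $H=(X_1,\dots,X_k)$, $F=f(X_k)$ and $Z=Y_k$, so that $V=V_k$. Jensen's inequality and $M\ge1$ give $\mathbb E|F|^{2+\delta_k}\le M$. Together with (6) and Assumption 4, this verifies the hypotheses of Theorem 1 with $d=\delta_k$ and $K=M_k$. Hence

$$\mathbb E[Y_{k-1}\mid\mathcal F_k]=\max\{f(X_k),V_k\},\qquad\mathbb E|Y_{k-1}|^{2+\delta_{k-1}}\le500c_kM_k=M_{k-1}.$$

Conditioning on $\mathcal F_{k-1}$ and using (1) completes the induction.

At $k=0$, (6) gives $\mathbb E[Y]=U_T$ and $\mathbb E[Y^2]\le M_0^{2/(2+\delta_0)}\le M_0=500^{T-1}M\Lambda$. This proves parts 1 and 3.

The geometric variables of different calls are independent, so the expected number of calls with a history of length $k$ is $c_1\cdots c_k\le\Lambda$, for $0\le k<T$. Each call does a bounded amount of work, plus a bounded amount for each of its direct subcalls. This proves part 2.

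Finally, part 2 of Theorem 1 gives $c_k\le400\cdot10^{T-1-k}/\big(\delta(1-4\delta)\big)$. Multiplying over $1\le k<T$ gives (3). ∎

## References

[1] J.-Y. Audibert, A. B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Statist.* 35 (2007) 608–633.

[2] J. H. Blanchet, P. W. Glynn, Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, *Proc. Winter Simulation Conference* (2015) 3656–3667.

[3] F. Bourgey, S. De Marco, E. Gobet, A. Zhou, Multilevel Monte Carlo methods and lower-upper bounds in initial margin computations, *Monte Carlo Methods Appl.* 26 (2020).

[4] M. Broadie, P. Glasserman, Pricing American-style securities using simulation, *J. Econom. Dynam. Control* 21 (1997) 1323–1352.

[5] K. Bujok, B. M. Hambly, C. Reisinger, Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives, *Methodol. Comput. Appl. Probab.* 17 (2015) 579–604.

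[6] S. W. Dharmadhikari, K. Jogdeo, Bounds on moments of certain random variables, *Ann. Math. Statist.* 40 (1969) 1506–1508.

[7] M. B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* 56 (2008) 607–617.

[8] M. B. Giles, T. Goda, Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI, *Stat. Comput.* 29 (2019) 739–751.

[9] M. B. Giles, A.-L. Haji-Ali, J. Spence, Efficient risk estimation for the credit valuation adjustment, arXiv:2301.05886.

[10] A.-L. Haji-Ali, J. Spence, Nested multilevel Monte Carlo with biased and antithetic sampling, arXiv:2308.07835.

[11] J. Marcinkiewicz, A. Zygmund, Sur les fonctions indépendantes, *Fund. Math.* 29 (1937) 60–90.

[12] D. McLeish, A general method for debiasing a Monte Carlo estimator, *Monte Carlo Methods Appl.* 17 (2011).

[13] G. Peskir, A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*, Birkhäuser, 2006.

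[14] C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, *Oper. Res.* 63 (2015) 1026–1043.

[15] B. Şen, Y. Hu, D. Kuhn, Multistage conditional compositional optimization, arXiv:2604.14075.

[16] Y. Sun, G. Wang, J. Blanchet, Optimal quantum speedups for repeatedly nested expectation estimation, arXiv:2602.08120.

[17] Y. Syed, G. Wang, Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, *Proc. ICML*, PMLR 202 (2023); arXiv:2301.04095.

[18] Z. Zhou, G. Wang, J. H. Blanchet, P. W. Glynn, Unbiased optimal stopping via the MUSE, *Stochastic Process. Appl.* (2023); arXiv:2106.02263.
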